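# On the Convergence of Späth's Algorithms for Total Approximation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that a linear model $A\mathbf x\approx\mathbf b$ is to be fitted to data, where $A$ is $m\times n$ with $m>n$, and that errors affect $\mathbf b$ and all but the first $l$ columns of $A$. Total $l_p$ approximation seeks the change to the unreliable entries, smallest in the entrywise $l_p$ norm, that makes the equations consistent. Put $Z=[A\,\vdots\,\mathbf b]$, and let $\mathbf v_2$ consist of the last $n+1-l$ components of $\mathbf v\in R^{n+1}$. The fit can be approached through the problem

$$\text{minimize } F(\mathbf v)=\|Z\mathbf v\|_p^p\quad\text{subject to }\|\mathbf v_2\|_q=1. \tag{1.1}$$

Dual exponents $p,q$ correspond to total $l_p$ approximation [9], and $q=2$ to orthogonal $l_p$ approximation [7].

A method for (1.1), originating with Späth [7], replaces both norms by weighted sums of squares, takes $k$ steps of inverse iteration, and then updates the weights. It was analysed by Watson [10]. His main global result, Theorem 4 of [10], concerns $1<p\le2$, $1<q<\infty$ and $k=1$. It states that $F$ decreases strictly away from stationary points, and that every limit point at which the iteration is defined is stationary. His Theorem 5 treats $k>1$ for $1<p\le2\le q$, provided that an additional inequality between Rayleigh quotients holds at every step. Convergence without that hypothesis is left open there.

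The purpose of this paper is to give a simpler proof of the main result. Watson's proof, the only one known to the present writer, estimates the normalizing constant, turns the estimate into a reciprocal bound, and finishes with the Cauchy–Schwarz inequality and its case of equality. Limit points are then treated by compactness and a second subsequence. These steps can all be dropped. Only the *sign* of the normalizing constant is needed, and expanding a single square gives an inequality from which both assertions follow. If the constant is shared equally among the $k$ inner steps, the same inequality results for every $k$ when $1<p\le2\le q$, with no Rayleigh quotient hypothesis.

Several ingredients are borrowed. The tangent inequality (Lemma 2 below) is used in [10] and is standard for reweighted least squares; see Voss and Eckhardt [8], and Chaudhury [1] for an unconstrained counterpart of (4.3). Applying Hölder's inequality to the equation between successive normalized iterates is the device of Ercole [2], following Hynd and Lindgren [4]. They study inverse iteration for the $p$-Laplacian, which solves a nonlinear equation at each step. Hein and Bühler [3] prove descent for a related nonlinear inverse power method, allowing inexact steps. The view of the power method as descent on a difference of convex functions, which underlies Theorem 3, is also known; see, for example, [5].

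Section 2 defines the algorithms. Section 3 gives a short proof of Watson's local theorem. The global results are in Section 4, which does not depend on Section 3. As in [10], it is assumed throughout that $1<p,q<\infty$, that $Z$ has rank $n+1$, and that the matrices used by the algorithm exist at each iterate.

## 2. The Class of Algorithms

With the convention $0^0=1$, let

$$J(\mathbf v)=Z^{\mathrm T}\operatorname{diag}\{|(Z\mathbf v)_1|^{p-2},\dots,|(Z\mathbf v)_m|^{p-2}\}\,Z,$$

$$C(\mathbf v)=\operatorname{diag}\{0,\dots,0,|v_{l+1}|^{q-2},\dots,|v_{n+1}|^{q-2}\},$$

$$Q(\mathbf v)=J(\mathbf v)^{-1}C(\mathbf v).$$

Each matrix is continuous on the open set where it is defined. For $p\le2$, the rank assumption makes $J(\mathbf v)$ positive definite wherever it exists. The vector $C(\mathbf v)\mathbf v$ extends continuously to all $\mathbf v$, being the gradient of $\|\mathbf v_2\|_q^q/q$, and is always understood in this sense. For a positive definite matrix $J$, write $\|\mathbf x\|_J^2=\mathbf x^{\mathrm T}J\mathbf x$.

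Call $\mathbf v$ *feasible* if $\|\mathbf v_2\|_q=1$. At a feasible point where $J$ is defined,

$$\mathbf v^{\mathrm T}J(\mathbf v)\mathbf v=F(\mathbf v),\qquad \mathbf v^{\mathrm T}C(\mathbf v)\mathbf v=1. \tag{2.1}$$

Since $\nabla F(\mathbf v)=pJ(\mathbf v)\mathbf v$, such a point is *stationary* for (1.1) precisely when

$$J(\mathbf v)\mathbf v=\mu\,C(\mathbf v)\mathbf v \tag{2.2}$$

for some scalar $\mu$. In that case $\mu=F(\mathbf v)$, by (2.1).

Starting from any feasible $\mathbf v^{(0)}$, the algorithm with $k$ inner steps computes

$$\mathbf d^{(i)}=Q(\mathbf v^{(i)})^k\,\mathbf v^{(i)},\qquad \mathbf v^{(i+1)}=\mathbf d^{(i)}/\|\mathbf d_2^{(i)}\|_q,\qquad i=0,1,\dots. \tag{2.3}$$

The denominator cannot vanish. Indeed, omitting $i$, the matrix $Q$ is self-adjoint in the inner product given by $J$, and $Q\mathbf v\ne\mathbf 0$ by (2.1). Hence $J^{-1}C\mathbf d=Q^{k+1}\mathbf v\neq\mathbf 0$, and so $\mathbf d_2\ne\mathbf 0$.

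## 3. Local Convergence Analysis

Fix $k$, and let $\mathbf v^*$ be a stationary point at which $Q$ is defined. Put $J^*=J(\mathbf v^*)$, $\mu^*=F(\mathbf v^*)$ and $W=\mu^*Q(\mathbf v^*)$. In the inner product given by $J^*$, the matrix $W$ is self-adjoint and positive semidefinite, and $W\mathbf v^*=\mathbf v^*$. There is therefore a $J^*$-orthogonal basis $\mathbf v^*,\mathbf z_1,\dots,\mathbf z_n$ with $W\mathbf z_i=w_i\mathbf z_i$ and $w_i\ge0$. Set

$$s_i=1+w_i+\dots+w_i^{k-1}.$$

The analysis in [10] differentiates the matrix $Q(\mathbf v)^k$. This can be avoided by extracting a factor that vanishes at $\mathbf v^*$, as is usual for Newton-like methods [6, Section 10.2].

**Lemma 1.** *The map $H(\mathbf v)=(\mu^*Q(\mathbf v))^k\mathbf v$ is differentiable at $\mathbf v^*$, with*

$$H'(\mathbf v^*)=I-(I+W+\dots+W^{k-1})\big((p-1)I-(q-1)W\big).$$

*Proof.* Let $R(\mathbf v)=J(\mathbf v)\mathbf v-\mu^*C(\mathbf v)\mathbf v$. Summing a geometric progression gives

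$$H(\mathbf v)=\mathbf v-\Big[\sum_{j=0}^{k-1}(\mu^*Q(\mathbf v))^jJ(\mathbf v)^{-1}\Big]R(\mathbf v).$$

The bracket is continuous at $\mathbf v^*$ and $R(\mathbf v^*)=\mathbf 0$, so only $R$ need be differentiated in the product. The derivative of $|t|^{r-2}t$ is $(r-1)|t|^{r-2}$ wherever the latter exists. Thus $R'(\mathbf v^*)=J^*\big((p-1)I-(q-1)W\big)$. ∎

**Theorem 1** (Watson [10, Theorem 3]). *If*

$$1+(q-1)w_i<p<1+(q-1)w_i+2/s_i,\qquad i=1,\dots,n, \tag{3.1}$$

*then* (2.3) *converges to $\mathbf v^*$ from every sufficiently close starting point.*

*Proof.* One step of (2.3) is the map $T$ obtained by following $H$ with $\mathbf x\mapsto\mathbf x/\|\mathbf x_2\|_q$. At $H(\mathbf v^*)=\mathbf v^*$ the latter map has derivative

$$I-\mathbf v^*(C(\mathbf v^*)\mathbf v^*)^{\mathrm T}=I-\mathbf v^*\mathbf v^{*\mathrm T}J^*/\mu^*,$$

which annihilates $\mathbf v^*$ and fixes each $\mathbf z_i$. By Lemma 1, the vectors $\mathbf v^*,\mathbf z_1,\dots,\mathbf z_n$ are eigenvectors of $T'(\mathbf v^*)$, with eigenvalues $0$ and

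$$1-s_i\big(p-1-(q-1)w_i\big),\qquad i=1,\dots,n.$$

Condition (3.1) places these in $(-1,1)$. As the basis is $J^*$-orthogonal, there is $\rho<1$ such that $\|T(\mathbf v)-\mathbf v^*\|_{J^*}\le\rho\|\mathbf v-\mathbf v^*\|_{J^*}$ for all $\mathbf v$ near $\mathbf v^*$. ∎

Condition (3.1) is condition (3.8) of [10], since for $w_i\ne1$ its right-hand side equals $2+(q-2)w_i+(1-w_i)(1+w_i^k)/(1-w_i^k)$.

## 4. Global Convergence Analysis

Apart from Hölder's inequality, the only estimate required is the following.

**Lemma 2.** *If $1<p\le2$ and $J=J(\mathbf v)$ is defined, then for every $\mathbf u$*

$$F(\mathbf v)-F(\mathbf u)\ge\tfrac p2\big(\|\mathbf v\|_J^2-\|\mathbf u\|_J^2\big).$$

*Proof.* For $p=2$ the two sides are equal. For $p<2$, the concave function $t^{p/2}$ lies below its tangent at $t=(Z\mathbf v)_j^2>0$, whose slope is $\frac p2|(Z\mathbf v)_j|^{p-2}$. Evaluate at $t=(Z\mathbf u)_j^2$ and add over $j$. ∎

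The main theorem can now be proved. Part (ii) is slightly stronger than in [10], where $Q$, and not just $J$, is required to exist at the limit point.

**Theorem 2** (Watson [10, Theorem 4]). *Suppose that $1<p\le2$ and $1<q<\infty$, and that* (2.3) *is run with $k=1$ from any feasible point. Then*

(i) *$F(\mathbf v^{(i+1)})<F(\mathbf v^{(i)})$ whenever $\mathbf v^{(i)}$ is not stationary;*

(ii) *every limit point of $\{\mathbf v^{(i)}\}$ at which $J$ is defined is stationary.*

*Proof.* Write $\mathbf v=\mathbf v^{(i)}$, $\mathbf u=\mathbf v^{(i+1)}$, $J=J(\mathbf v)$ and $C=C(\mathbf v)$. By (2.3), $J\mathbf u=\mu C\mathbf v$ for some $\mu>0$, so the step $\mathbf e=\mathbf v-\mathbf u$ satisfies

$$J\mathbf e=J\mathbf v-\mu C\mathbf v. \tag{4.1}$$

Hölder's inequality gives $\mathbf u^{\mathrm T}C\mathbf v\le\|\mathbf u_2\|_q\|\mathbf v_2\|_q^{q-1}=1$, whence $\mathbf e^{\mathrm T}J\mathbf u=\mu(1-\mathbf u^{\mathrm T}C\mathbf v)\ge0$. Expanding $\|\mathbf u+\mathbf e\|_J^2$ therefore gives

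$$\|\mathbf v\|_J^2-\|\mathbf u\|_J^2\ge\|\mathbf e\|_J^2, \tag{4.2}$$

and by Lemma 2,

$$F(\mathbf v)-F(\mathbf u)\ge\tfrac p2\|\mathbf e\|_J^2. \tag{4.3}$$

If $\mathbf v$ is not stationary, then $\mathbf e\ne\mathbf 0$ by (4.1), and (i) follows.

The values $F(\mathbf v^{(i)})$ are nonincreasing and nonnegative, so the left side of (4.3) tends to zero. Let $\mathbf v\to\mathbf v^*$ along a subsequence, with $J(\mathbf v^*)$ defined and hence positive definite. Then $\mathbf e\to\mathbf 0$, and so $J\mathbf v-\mu C\mathbf v\to\mathbf 0$ by (4.1). Multiplying by $\mathbf v^{\mathrm T}$ and using (2.1) shows that $\mu\to F(\mathbf v^*)$. Thus the feasible point $\mathbf v^*$ satisfies (2.2). ∎

The next result contains Theorem 5 of [10] and removes its hypothesis (4.9).

**Theorem 3.** *Suppose that $1<p\le2\le q<\infty$. Then conclusions* (i) *and* (ii) *of Theorem* 2 *hold from any feasible starting point for every $k\ge1$, even if $k$ varies arbitrarily with $i$.*

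*Proof.* Keep the notation $\mathbf v,\mathbf u,J,C$. The preceding proof deduced (i) and (ii) from (4.1) and (4.2), so it suffices to find $\mu$ and $\mathbf e$ satisfying these two relations. Take

$$\mu=\|\mathbf d_2^{(i)}\|_q^{-1/k},\qquad \mathbf e=\mathbf v-\mu Q\mathbf v.$$

Then (4.1) holds, and $\mathbf u=(\mu Q)^k\mathbf v$.

Let $L(\mathbf x)=\mathbf x^{\mathrm T}(J-\mu C)\mathbf x$. If $\mathbf y=\mu Q\mathbf x$, then $J\mathbf y=\mu C\mathbf x$, and so

$$L(\mathbf x)-L(\mathbf y)=(\mathbf x-\mathbf y)^{\mathrm T}(J-\mu C)(\mathbf x+\mathbf y)=(\mathbf x-\mathbf y)^{\mathrm T}(J+\mu C)(\mathbf x-\mathbf y)\ge\|\mathbf x-\mathbf y\|_J^2.$$

Hence none of the $k$ steps from $\mathbf v$ to $\mathbf u$ increases $L$, and the first lowers it by at least $\|\mathbf e\|_J^2$. Since $q\ge2$, Hölder's inequality gives $\mathbf u^{\mathrm T}C\mathbf u\le\|\mathbf u_2\|_q^2\|\mathbf v_2\|_q^{q-2}=1$. Therefore

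$$\|\mathbf v\|_J^2-\|\mathbf u\|_J^2=L(\mathbf v)-L(\mathbf u)+\mu(1-\mathbf u^{\mathrm T}C\mathbf u)\ge\|\mathbf e\|_J^2,$$

which is (4.2). ∎

Two examples, both with $m=2$, $n=1$ and $l=0$, show that the restriction $q\ge2$ in Theorem 3 cannot be removed.

**Example 1.** *For any $1<p\le2$, $1<q<2$ and $k\ge2$, a step of* (2.3) *can increase $F$.* Take

$$Z=\begin{bmatrix}3&1\\-1&1\end{bmatrix},\qquad \mathbf v=\big(\varepsilon,(1-\varepsilon^q)^{1/q}\big)^{\mathrm T},$$

and let $\varepsilon\downarrow0$. Then $Z\mathbf v\to(1,1)^{\mathrm T}$, so $F(\mathbf v)\to2$ and $J(\mathbf v)\to Z^{\mathrm T}Z$. Also $C(\mathbf v)\mathbf v\to(0,1)^{\mathrm T}$ and $\varepsilon^{2-q}C(\mathbf v)\to\operatorname{diag}\{1,0\}$. Consequently

$$Q(\mathbf v)\mathbf v\to\frac18\begin{bmatrix}-1\\5\end{bmatrix},\qquad \varepsilon^{2-q}Q(\mathbf v)\to\frac18\begin{bmatrix}1&0\\-1&0\end{bmatrix},$$

and $\varepsilon^{(2-q)(k-1)}Q(\mathbf v)^k\mathbf v\to8^{-k}(-1,1)^{\mathrm T}$. The next iterate thus tends to $2^{-1/q}(-1,1)^{\mathrm T}$, where $F=2^{1+p-p/q}>2$.

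**Example 2.** *The iteration can cycle between non-stationary points.* Take $Z=I$, $p=2$, $q=3/2$ and $k=4$, and let $\mathbf v=(a,b)^{\mathrm T}$ be feasible, with $a,b>0$ and $a\ne b$. Then $Q(\mathbf v)=\operatorname{diag}\{a^{-1/2},b^{-1/2}\}$, so $Q(\mathbf v)^4\mathbf v=(1/a,1/b)^{\mathrm T}$. The iterates alternate between $(a,b)^{\mathrm T}$ and $(b,a)^{\mathrm T}$. The matrix $Q$ is defined at both points, and neither satisfies (2.2).

For $1<p\le2$, then, descent is guaranteed for all data exactly when $k=1$ or $q\ge2$. Like those of [10], the global theorems here make no assertion for $p>2$, or about limit points at which a component of $Z\mathbf v$ vanishes when $p<2$.
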